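# Optimality of the affine scaling limit is undecidable for every rational step fraction above 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the standard assumptions, the iterates of the dual affine scaling algorithm converge, and their limit is optimal if each iteration takes a fixed fraction $\lambda\le 2/3$ of the step to the boundary. We show that for every rational $\lambda\in(2/3,1)$ there is a single degenerate linear program, with rational data, for which it is undecidable whether the limit of the exact iteration from a given rational point is optimal. For this program no algorithm approximates the limit, and the number of iterations that successful runs need to halve the optimality gap has no computable bound. The proof uses ties in the ratio test to simulate a counter machine while the iterates approach a nonoptimal vertex.

**key words.** affine scaling algorithm, convergence, degeneracy, undecidability.

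## 1. Introduction

We consider linear programs $\Pi(A,b,c)$ written as

$$\text{minimize}\quad z(x)=c^tx,\qquad\text{subject to}\quad A^tx\ge b, \tag{1.1}$$

where $A$ is $n\times m$. Let $\mathcal F^+_\Pi$ be the set where all the slacks $\xi=A^tx-b$ are positive. Following Mascarenhas [M1], we call $\Pi$ *acceptable* if it has an optimal solution, $c\neq0$, $\mathcal F^+_\Pi\ne\emptyset$ and $A$ has rank $n$. The dual affine scaling algorithm with step fraction $\lambda\in(0,1)$ is the iteration

$$x^{k+1}=x^k-\frac{\lambda}{\chi}\,d,\qquad d=(A[\xi]^{-2}A^t)^{-1}c,\qquad \chi=\max\left([\xi]^{-1}A^td\right), \tag{1.2}$$

where $[\xi]$ is the diagonal matrix of the slacks at $x^k$. All our statements refer to exact arithmetic.

For acceptable $\Pi$ and $x^0\in\mathcal F^+_\Pi$, the iterates converge to a point $\bar x(x^0,\lambda,\Pi)$; see [MTW] and [M1, Theorem 1]. The question is when $\bar x$ is optimal. It is optimal if $\lambda\le2/3$ [TM], [MTW]. It is optimal for all $\lambda$ if $n=2$ or if the binding constraints at $\bar x$ are independent [M1]. It can be nonoptimal for $\lambda=0.999$ [M2], and Terlaky and Tsuchiya [TT] lowered this value to about $0.91$. For every $\lambda>2/3$, Hall and Vanderbei [HV] showed that the dual estimates can fail to converge, but the limit in their example is optimal.

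One would like to replace these partial results by a criterion that tells, from $\Pi$ and $x^0$, whether long steps succeed. We prove that no effective criterion exists once $\lambda$ exceeds $2/3$.

**Theorem 1.** *Let $\lambda\in(2/3,1)$ be rational and let $W\subset\mathbb N$ be recursively enumerable. There are an acceptable program $\Pi$ with rational data and optimal value $-1$, rational vectors $x^*,g,h$, and $r>0$ with the following properties. The points*

$$x_j=x^*+\frac{g+jh}{(1+j)^3},\qquad j\in\mathbb N,$$

*have cost $1$. If $\|x^0-x_j\|\le r(1+j)^{-4}$, then $x^0\in\mathcal F^+_\Pi$, and $\bar x(x^0,\lambda,\Pi)$ is optimal when $j\in W$ and is the nonoptimal vertex $0$ when $j\notin W$.*

In particular, failure occurs on open sets of starting points. Combined with [TM], Theorem 1 locates the exact boundary of decidability.

**Theorem 2.** *Let $\lambda\in(0,1)$ be rational. The optimality of $\bar x(x^0,\lambda,\Pi)$, for rational acceptable $\Pi$ and rational $x^0\in\mathcal F^+_\Pi$, is decidable if and only if $\lambda\le2/3$. If $\lambda>2/3$, it is undecidable for one fixed $\Pi$, and for this $\Pi$ no algorithm computes $c^t\bar x$ from $x^0$ with error less than $1/2$.*

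Thus the convergence theorem of [MTW] and [M1] has no effective version for these $\lambda$. The runs that do succeed are also affected.

**Theorem 3.** *For each rational $\lambda\in(2/3,1)$ there is a rational acceptable $\Pi$ with the following property. For every computable $B:\mathbb N\to\mathbb N$ there is a rational $x^0\in\mathcal F_\Pi^+$, of some bit size $s$, such that $\bar x(x^0,\lambda,\Pi)$ is optimal but more than $B(s)$ iterations are needed to halve the optimality gap.*

Our programs are very large, and their size depends on $\lambda$. They have repeated constraints and unbounded feasible regions. We make no claim about typical programs.

The proof has two ideas. First, for $\lambda>2/3$ the iterates can approach a nonoptimal vertex through a long periodic sequence of directions. Second, if several constraints tie in the ratio test along this cycle, then small deviations from the cycle evolve, to first order, by a piecewise linear map that we can prescribe exactly. We let this map run a counter machine while it contracts, so that the errors of higher order are summable. When the machine halts, it pushes the iterates away from the vertex.

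Several ingredients are known. The reduction of affine scaling on a cone to Newton's method appears in [TMo] and [TT]. Repeated constraints serve as weights in [DNT]. Piecewise linear maps simulate machines in [KCG], and [BBKPT] connects such simulations with convergence to the origin. Chaotic behavior of affine scaling methods was studied in [CB] and [BFGR]. For the simplex method, Fearnley and Savani [FS] proved that it is PSPACE-complete to determine the solution found by Dantzig's rule.

Section 2 states the main lemma, and section 3 derives the theorems from it. Sections 4, 5 and 6 prove the lemma.

## 2. Cones and cycles

Take finitely many rational linear forms $\xi$ that span the dual of $\mathbb R^n$. We call them *walls* and give them positive rational weights $w_\xi$. The associated *conic program* is

$$\text{minimize}\quad c^tx,\qquad\text{subject to}\quad \xi(x)\ge0\ \text{ for all walls},\qquad c^tx\ge-1,$$

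where each wall is repeated a number of times proportional to its weight. Let $H(x)=\sum w_\xi\,\xi\xi^t/\xi(x)^2$. The matrix inverted in (1.2) is a constant multiple of $H$ plus $cc^t/(1+z)^2$. Hence $d$ is a positive multiple of $H^{-1}c$.

On the *slice* $\{c^tx=1\}$ the walls are affine functions, and we write $\xi'$ for their linear parts. Let $N(x)$ be the Newton direction, within the slice, of the barrier $\Phi=-\sum w_\xi\log\xi$. It is determined by

$$\sum_\xi w_\xi\,\frac{1-v_\xi}{\xi(x)}\,\xi'=0,\qquad v_\xi=\frac{\xi'(N)}{\xi(x)}. \tag{2.1}$$

Where all walls are positive and $\bar v=\max(-v_\xi)>0$, define

$$S(x)=x+t(x)N(x),\qquad t(x)=\frac{\lambda}{1-\lambda+\bar v}. \tag{2.2}$$

**Lemma 1.** *Consider an acceptable conic program.*

*(i) The costs $z(x^k)$ decrease strictly to $0$ or to $-1$. In the first case $c^tH(x^k)^{-1}c\to0$.*

*(ii) If $S(x)$ is defined, then (1.2) maps every positive multiple of $x$ to a positive multiple of $S(x)$.*

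**Proof of Lemma 1.** Since $\chi^2\le c^td$, each iteration lowers $z$ by at least $\lambda\sqrt{c^td}$. Therefore $c^td\to0$. The Cauchy–Schwarz inequality gives

$$z^2\le c^td\,\left(m-1+\frac{z^2}{(1+z)^2}\right),$$

so $z$ tends to $0$ or $-1$. The last claim in (i) follows from $1/c^td=\text{const}/c^tH^{-1}c+(1+z)^{-2}$.

By (2.1), $H(x)(x-N)=\Gamma c$ for some number $\Gamma$. Multiplying by $x$ and by $x-N$, we get

$$\Gamma=\sum w_\xi(1-v_\xi)=\sum w_\xi(1-v_\xi)^2>0. \tag{2.3}$$

At the point $zx$, with $z>0$, we can therefore use the direction $z(x-N)$. The ratios in (1.2) are then $1-v_\xi$ for the walls and $z/(1+z)<1$ for the last constraint. Thus $\chi=1+\bar v$, and the next iterate is $zS(x)/(1+t)$ •

Formula (2.2) makes sense for any smooth vector field $N$ and any finite set of affine walls. We call such a pair a *system*. Suppose that all walls are positive at points $P_0,\dots,P_{T-1}$, indexed modulo $T$, and that

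$$P_{k+1}=P_k+t_kN_k,\qquad N_k=N(P_k),\qquad t_k>0,\qquad \rho_k:=(1-\lambda)(1+t_k)<1.$$

Then $t(P_k)=t_k$ exactly when every wall satisfies

$$\xi(P_{k+1})\ge\rho_k\,\xi(P_k) \tag{2.4}$$

and at least one wall gives equality. Such a wall is *tight* at step $k$. If this holds for all $k$, the points form a *cycle*.

Near $P_k$, the function $t$ is the minimum, over the tight walls, of the smooth solutions of $\xi(x+tN)=(1-\lambda)(1+t)\xi(x)$. Differentiating, with $E_k=I+t_kDN(P_k)$, we obtain

$$S(P_k+\Delta)=P_{k+1}+E_k\Delta+\Delta t\,N_k+O(\|\Delta\|^2),\qquad
\Delta t=\min_{\xi\text{ tight}}\frac{t_k\,\xi'(E_k\Delta-\rho_k\Delta)}{\lambda\,\xi(P_k)}. \tag{2.5}$$

The *return map* is $F(X)=S^T(P_0+X)-P_0$. Its *tangent map* $F'$ is the composition of the piecewise linear maps in (2.5), and $F(X)=F'(X)+O(\|X\|^2)$. The tangent map depends continuously on the cycle, the tight walls and the $E_k$. The remainder is uniform along a sequence of systems with the same cycle, provided the walls converge, the fields converge in $C^2$, and corresponding walls are tight in the sequence and in its limit.

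An *assignment* is a map of $\mathbb R^\nu$ that replaces one coordinate by the minimum of finitely many rational linear forms in the other coordinates. We call the coordinates of $\mathbb R^\nu$ *registers*. We use the maximum norm on blocks of coordinates, and add the norms of different blocks. The main lemma is the following.

**Lemma 2.** *Let $\lambda\in(2/3,1)$ be rational. Let $G$ be a composition of assignments with $\|G(R)\|\le\|R\|/4$, let $\ell$ be a rational linear form on $\mathbb R^\nu$, and let $\kappa\in(0,1)$. There are an acceptable conic program with optimal value $-1$, a rational cycle for it, rational coordinates $X=(q,u,R)$ on its slice, centered at $P_0$, and constants $\pi\in[1/2,2]$ and $C,C_1,r_0>0$ with the following properties. If*

$$0<\|R\|\le r_0\qquad\text{and}\qquad \|q\|+|u|\le C_1\|R\|, \tag{2.6}$$

*then $F(X)=(q^+,u^+,R^+)$ is defined, and:*

*(a) If $\ell(R)\le-\kappa\|R\|$ and $\|G(R)\|\ge\kappa\|R\|$, then $\|q^+\|+|u^+|\le C_1\|R^+\|$ and $\|R^+-\pi G(R)\|\le C\|R\|^2$.*

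*(b) If $\ell(R)\ge\kappa\|R\|$ and $G(R)=0$, then the algorithm converges to an optimal solution from every positive multiple of $P_0+X$.*

## 3. Undecidability

**Proof of Theorem 1.** The set $W$ is accepted by a counter machine [Mi]. A configuration $(s,n_1,\dots,n_e)$ consists of a state $s$, taken from a finite set of nonnegative integers, and counters $n_i\in\mathbb N$. The next configuration is obtained by adding an integer vector that depends only on $s$ and on which counters vanish. We let the machine empty its counters before it stops. Thus the run from $(1,j,0,\dots,0)$ reaches the *final* configuration $(0,\dots,0)$ if and only if $j\in W$.

The *code* of a configuration is $\gamma=(1,s,n_1,\dots,n_e,0,\dots,0)\in\mathbb R^\nu$, where the trailing zeros occupy scratch registers. Write $a$ for the first coordinate of $R$. We say that $R$ *represents* $\gamma$ if $a>0$ and the *error* $\|R/a-\gamma\|$ is at most $1/(4e+4)$. Let

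$$\ell(R)=a/2-R_2-\dots-R_{e+2}.$$

If $R$ represents a nonfinal code, then $\ell(R)\le-\|R\|/8$. If it represents the final code, then $\ell(R)\ge\|R\|/4$.

For an integer $l$, put $f=2R_i-(2l-3/2)a$. If $R$ represents $\gamma$, then $\min\{f,a\}-\min\{f,0\}$ equals $a$ when $\gamma_i\ge l$ and $0$ otherwise. Conjunctions and negations of these tests are given by minima and by subtraction from $a$. Hence, using only linear forms and minima, we can compute the first $e+2$ coordinates of $R+a(\gamma^+-\gamma)$, where $\gamma^+$ is the successor of $\gamma$.

Truncate these coordinates to $[-D,D]$, where $D=\max\{0,-C'\ell(R)\}$. For a large integer $C'$, this has no effect at nonfinal codes and gives $0$ at the final code. Multiply the result by a small rational $\kappa_0>0$, and let $G(R)$ be this vector followed by zeros.

The map $G$ is a composition of assignments: store each intermediate value in its own scratch register, copy the results back, and clear the scratch registers. It is continuous and positively homogeneous, so $\|G(R)\|\le\|R\|/8$ when $\kappa_0$ is small. Since $\gamma^+-\gamma$ is bounded, there is $\kappa\in(0,1/8]$ such that $\|G(R)\|\ge\kappa\|R\|$ whenever $R$ represents a nonfinal code. Apply Lemma 2.

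Suppose that $X$ satisfies (2.6) and $R$ represents a nonfinal $\gamma$. By (a), $R^+=\pi G(R)+O(a^2\|\gamma\|^2)$. If $a\|\gamma\|^3$ is small enough, it follows that

$$0<a^+\le a/2,\qquad \|R^+/a^+-\gamma^+\|\le\|R/a-\gamma\|+O(a\|\gamma\|^3). \tag{3.1}$$

After $i$ moves from input $j$, the code has norm $O(1+j+i)$. If the initial value of $a$ is at most $2a_*(1+j)^{-3}$, the additional errors in (3.1) therefore add up to $O(a_*)$, uniformly in $j$.

Fix a small rational $a_*>0$, and suppose that the initial error is at most half of the tolerance. By induction, (2.6) holds and the registers represent the correct code at each return, up to and including the final code if there is one.

Let $\gamma_j$ be the initial code and put $x_j=P_0+(0,0,a_*(1+j)^{-3}\gamma_j)$. For small $r$, every $x^0$ within $r(1+j)^{-4}$ of $x_j$ is a positive multiple of a point to which this induction applies. If $j\in W$, part (b) shows that $\bar x$ is optimal. If $j\notin W$, the costs stay positive, so they tend to $0$ by Lemma 1. The points $x^{iT}/z(x^{iT})$ are bounded, so $\bar x=0$. This point is a vertex because the walls span the dual space •

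**Proof of Theorems 2 and 3.** For $\lambda\le2/3$ the limit is always optimal [TM], [MTW]. For $\lambda>2/3$, apply Theorem 1 to a nonrecursive $W$. The limit from $x_j$ has cost $-1$ if $j\in W$ and cost $0$ otherwise. This proves Theorem 2.

The gap at $x_j$ is $2$, and it is eventually halved if and only if $j\in W$. If Theorem 3 failed for some $B$, we could decide $W$ by running $B(s)$ iterations from $x_j$ in rational arithmetic, where $s$ is the bit size of $x_j$ •

## 4. A model

We begin the proof of Lemma 2 by building a system, without asking that its field come from a barrier. It has clock variables $q$, an exit variable $u$ and registers $R$. Its cycle is $P_k=(q_k,0,0)$. Suppose that $G$ consists of $L_0$ assignments, and let $L=2L_0+8$.

**The clock.** Since $\lambda>2/3$, there are rationals $t^*\in(2,3)$ and $\rho$ with $(1-\lambda)(1+t^*)<\rho<1$. This is the only use of the hypothesis $\lambda>2/3$. Take a rational $y_0$ with $0<2y_0<\min\{1-\lambda,1-\rho\}$. We shall have $y_{k+1}=(1-t_k)y_k$ for all $k$. For $k<L$, take

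$$t_k=\frac{1+y_k}{1+3y_k}, \tag{4.1}$$

so that $y_0>y_1>\dots>y_L>0$.

A step with $t_k\in(2,t^*)$ changes the sign of $y$ and increases $|y|$. Hence, for every sufficiently large even value of $T-L$, we can choose rational $t_L,\dots,t_{T-1}\in(2,t^*)$ such that $y_T=y_0$ and $y_0,\dots,y_{T-1}$ are distinct. Take $T$ so large that

$$\rho^{1-T}>9T+4. \tag{4.2}$$

For all $k$ we have $0<|y_k|\le y_0$, $\ 1/2<t_k<3$ and $\rho_k<\rho$. For $k<L$ we also have $0<1-t_k<\min\{\rho_k,1-\rho\}$.

Let $q=(y,p)$, where $p=(p_0,\dots,p_{T-1},p_*)$, and let $q_k=(y_k,\mathbf e_k)$, where $\mathbf e_k$ is the $k$th unit vector. The field and walls of the clock are

$$N_y=-y,\qquad N_p=-\frac{1+3y}{1+y}\,p+Q(y),\qquad \tau_k=1-(1-\rho_k)p_{k+1}. \tag{4.3}$$

We prescribe $Q(y_k)$ so that $q_{k+1}=q_k+t_kN(q_k)$. By (2.4) this is a cycle, and $\tau_k$ is the only tight wall at step $k$.

By (4.1), the tangent map of a step $k<L$ is

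$$\Delta y^+=(1-t_k)\Delta y-y_k\Delta t,\qquad \Delta p^+=h_k\Delta y+\frac{\Delta t}{t_k}(\mathbf e_{k+1}-\mathbf e_k). \tag{4.4}$$

The vector $h_k$ can be chosen freely by prescribing $Q'(y_k)$. We allow only its entries $k+1$ and $*$ to be nonzero. For $k\ge L$ we take $Q'(y_k)=0$.

At step $3$ and at the steps $6,8,\dots,L-4$, we shall replace $\tau_k$ by several walls, each equal to $\tau_k$ plus a linear form in $(u,R)$. By (2.5), this adds a term $\zeta_k$ to $\Delta t$, which we call the *control*. At the other steps $\zeta_k=0$.

For $1\le k<L$, equation (4.4) shows that $\Delta p_{k+1}=0$ at time $k$. Therefore

$$\Delta t=-\lambda^{-1}t_k(1-\rho_k)(h_k)_{k+1}\Delta y+\zeta_k .$$

For $k=1,4,L-2$, choose $(h_k)_{k+1}$ so that $\Delta y^+=0$. Set all other entries of the $h_k$ to zero, except for $(h_4)_*$, which is chosen below. The steps $2$, $5$ and $L-1$ then have $\Delta t=0$ and erase $\Delta p$. Consequently, whatever the controls are,

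$$\Delta q=0\quad\text{at times } 3,\ 6,\ L \text{ and } T. \tag{4.5}$$

**The exit.** Let $\langle i\rangle\in\{0,\dots,T-1\}$ be the residue of $i$ modulo $T$. For $0\le i<T$, let

$$\sigma_i=\sum_k\rho^{\langle k-i-1\rangle}p_k,$$

with the extra term $p_*$ added to $\sigma_0$. Add the walls $\sigma_i+u$. Along the cycle, $\sigma_i$ is multiplied by $\rho$ at every step except step $i$, where it jumps from $\rho^{T-1}$ to $1$. These walls are never tight.

Define $N_u$ by

$$\Gamma+\sum_i\beta_i\,\frac{\sigma_i+u-\sigma_i'(N)-N_u}{(\sigma_i+u)^2}=0, \tag{4.6}$$

with $\Gamma=1$ in the model. Let $v_{ik}=\sigma_i'(N)/\sigma_i$ and $\eta_{ik}=(1-v_{ik})/\sigma_i$, evaluated at $q_k$. The condition that $N_u=0$ on the cycle is

$$\Gamma+\sum_i\beta_i\eta_{ik}=0\qquad\text{for all }k. \tag{4.7}$$

For $i\ne k$ we have $0<\eta_{ik}\le3\rho^{1-T}$, while (4.2) gives $\eta_{kk}<-3T\rho^{1-T}$. Thus (4.7) is strictly diagonally dominant, and its Neumann series shows that its unique solution $\beta$ is positive.

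At $q=q_k$ and $u\ge0$, the function $N_u$ is a positive smooth multiple of

$$\Gamma(\sigma_k+u)^2+\sum_i\beta_i\left(\sigma_i+u-\sigma_i'(N)\right)\left(\frac{\sigma_k+u}{\sigma_i+u}\right)^2 .$$

Each term has a positive derivative in $u$, because $\sigma_k<\sigma_i$ and $v_{ik}<1$ for $i\neq k$. Therefore

$$N_u(q_k,u)>0\ \text{ for } u>0,\qquad \Lambda_k:=1+t_k\,\partial_uN_u(q_k,0)>1. \tag{4.8}$$

Differentiating (4.6), we find that step $k$ acts on $\Delta u$ by

$$\Delta u^+=\Lambda_k\Delta u+t_k\sum_i\theta_{ik}\left((2v_{ik}-1)\,\sigma_i'(\Delta q)-\sigma_i'(DN\,\Delta q)\right), \tag{4.9}$$

where the $\theta_{ik}>0$ are proportional to $\beta_i/\sigma_i(q_k)^2$ and add up to $1$.

The entry $(h_4)_*$ creates at time $5$ the deviation $\Delta p_*=-(h_4)_*y_3\zeta_3$, which step $5$ erases. By (4.9), a unit deviation of this kind changes $\Delta u$ at time $6$ by

$$-\Lambda_5\theta_{04}+\theta_{05}\left(1-t_5-2(1-\rho)\right)<0.$$

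Hence the coefficient of $\zeta_3$ in $\Delta u$ at time $6$ is a nonconstant affine function of $(h_4)_*$. We choose $(h_4)_*$ so that, with subscripts denoting time,

$$\Delta u_6=\Lambda_3\Lambda_4\Lambda_5\,(\Delta u_3-\zeta_3). \tag{4.10}$$

**The registers.** Let $Y=(\Delta q,\Delta u)$. Near $P_k$, put $N_{R_i}=-R_i+c_{ik}(Y)/t_k$, with linear forms $c_{ik}$ to be chosen. The tangent map of a step $k\ne3$ has the form

$$R_i^+=\mu_kR_i+c_{ik}(Y),\qquad Y^+=J_kY+\sum_iR_i\,B_kc_{ik}+\zeta_kN_k, \tag{4.11}$$

and the first equation also holds for $k=3$. Here $J_k$ is the tangent map without registers, with tight wall $\tau_k$. In the model $\mu_k=1-t_k$ and $B_k=0$. For later use, we allow $\mu_k$ to be close to $1-t_k$, and $B_k$ to be a small linear map from forms to vectors.

By (2.5), replacing $\tau_k$ by finitely many walls of the form $\tau_k+b(R)$ lets us make $\zeta_k$ any minimum of rational linear forms in $R^+-\rho_kR$.

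The pairs of steps $(6,7),\dots,(L-4,L-3)$ execute the assignments of $G$ in order. Suppose that the pair $(k,k+1)$ must execute $R_j\leftarrow f(R)$. Let $\hat c$ be the multiple of the form $\Delta y$ with $\hat c(N_k)=1$, and put

$$c_{jk}=-\hat c\circ J_k,\qquad c_{j,k+1}=g\,\hat c,\qquad g=\frac{\mu_{k+1}\rho_k}{\rho_k-\mu_k-\hat c(B_kc_{jk})}>0, \tag{4.12}$$

$$g\,\zeta_k=(g-\mu_{k+1})(R_j^+-\rho_kR_j)+\mu_k\mu_{k+1}f(R). \tag{4.13}$$

All forms $c_{ik}$ not specified in this way are zero. The control (4.13) is allowed, because $f$ involves only the registers $i\ne j$, and for these $R_i=(R_i^+-\rho_kR_i)/(\mu_k-\rho_k)$.

From (4.11) and (4.12),

$$\hat c(Y^+)=-R_j^++\left(\mu_k+\hat c(B_kc_{jk})\right)R_j+\zeta_k .$$

After the second step, register $j$ therefore contains

$$\mu_{k+1}R_j^++g\,\hat c(Y^+)=\mu_k\mu_{k+1}f(R).$$

Both $Y$ and the old value of $R_j$ have cancelled. The other registers have been multiplied by $\mu_k\mu_{k+1}$. Since $\mu_k>0$ for $k<L$ and assignments are positively homogeneous,

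$$\text{the register part of }F'(q,u,R)\text{ is exactly }\pi G(R),\qquad \pi=\prod_k\mu_k. \tag{4.14}$$

In the model $\pi=y_T/y_0=1$, and the forms $c_{ik}$ do not involve $\Delta u$.

**The trigger.** Finally, replace $\tau_3$ by two walls: the *sensor* $\tau_3+b_1u$ and the wall $\tau_3+b_2\ell(R)$. Take

$$b_1=\frac{\lambda}{t_3(\Lambda_3-\rho_3)}>0.$$

By (2.5) and (4.5), $\zeta_3=\min\{\Delta u_3,-M'\ell(R)\}$, where $R$ is the value at time $0$. The choice of $b_2$ gives $M'$ any rational value.

Now combine (4.5), (4.9), (4.10) and (4.14). In coordinates centered at $P_0$, the tangent return map of the model is

$$F_*(q,u,R)=\Big(0,\ \max\{0,\ \Lambda u+\ell_0(q)+M\ell(R)\}+\varphi(R),\ G(R)\Big). \tag{4.15}$$

Here $\Lambda=\prod\Lambda_k>1$, the form $\ell_0$ is linear, and $M$ is any rational we like. The function $\varphi$ collects the effect on $u$ of the controls (4.13), and it is continuous and positively homogeneous. None of $\Lambda$, $\ell_0$ and $\varphi$ depends on $M$.

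## 5. From the model to linear programs

Approximating the model is not enough, because a fixed relative error per return would corrupt the counters. We must keep an exact cycle and the exact identity (4.14). The tool is the next lemma. By the *jet* of a function we mean its derivatives of orders $1$, $2$ and $3$ at a given finite set of points.

**Lemma 3.** *Let $U$ be a nonempty open set of affine functions that are positive at the distinct points $P_0,\dots,P_{T-1}$. There are finitely many rational $\xi\in U$ such that the jets of the functions $\log\xi$ span the space of all jets.*

**Proof of Lemma 3.** Write $\xi(x)=\alpha+a^tx$. A linear functional that annihilates the jets for all rational $\xi\in U$ gives an identity

$$\sum_k\sum_{i=1}^3\frac{f_{ki}(a)}{(\alpha+a^tP_k)^i}=0$$

on $U$, where the homogeneous polynomials $f_{ki}$ of degree $i$ determine the functional. For generic $a$ the numbers $a^tP_k$ are distinct. Uniqueness of partial fractions in $\alpha$ then gives $f_{ki}(a)=0$. Hence the functional is zero •

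Let $\mathcal L_k=\{(q_k,u,0):u\ge0\}$ be the half-line that starts at the $k$th point of a cycle.

**Lemma 4.** *For small rational $\delta>0$ there are systems $S_\delta$, with rational cycles $(q_k,0,0)$, that have the following properties.*

*(i) As $\delta\to0$, their cycles, step lengths, tight walls and matrices $E_k$ converge to those of the model.*

*(ii) The components $N_q$ and $N_R$ do not depend on $u$, and the sensor is the only tight wall that involves $u$. The step maps $\mathcal L_k$ into $\mathcal L_{k+1}$, and there it strictly increases $u$ if $u>0$.*

*(iii) For each $\delta$ there is a sequence of acceptable conic programs with optimal value $-1$ that have the same cycle as $S_\delta$. Their walls converge to those of $S_\delta$, and corresponding walls are tight. Their Newton fields converge to the field of $S_\delta$ in $C^2$ near each compact part of each $\mathcal L_k$. They satisfy (4.14), with $\pi\in[1/2,2]$.*

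**Proof of Lemma 4.** Apply Lemma 3 twice at the cycle of the model. Let $\mathcal R_0$ be a set of functions of $(q,R)$, close to the constant $1$, that spans the jets in $(q,R)$. Let $\mathcal R_1$ be a set of functions of $(q,u,R)$, close to $1+u$, that spans all jets.

We take these functions close enough to $1$ and $1+u$ that they satisfy (2.4) strictly and that those in $\mathcal R_1$ have a positive coefficient of $u$. We enlarge both sets to be invariant under permutations and sign changes of the registers. The spanning properties survive small changes of the points and of the functions.

The construction has four steps. Until the last one, the tight walls have weight zero: they take part in (2.2) but not in (2.1).

*Step 1: the clock.* Choose

$$Q(y)=\frac{(1+y)^2}{2}\sum_\alpha\frac{1+2\alpha y}{(1+\alpha y)^2}\,b_\alpha,$$

with finitely many rational $\alpha\in(0,1)$ and rational vectors $b_\alpha$. As functions of $\alpha$, the fraction inside the sum and its $y$-derivative, evaluated at $y_k$, have poles of orders $2$ and $3$ at $-1/y_k$. These $2T$ functions are independent. We can therefore obtain the values $Q(y_k)$ and $Q'(y_k)$ prescribed in section 4.

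Use the following walls and weights:

| walls | weight of each |
|---|---|
| $1$ and $1\pm\delta y$ | $1/3$ |
| $1+y\pm\delta p_i$ (including $i=*$) and $1+\alpha y+\delta^2b_\alpha^tp$ | $\delta^3$ |
| the members of $\mathcal R_0$, at $R=0$ | $\delta^6$ |

None of them is tight for small $\delta$, since $(1-y_0)/(1+y_0)>\rho$. Their barrier is

$$\frac{\delta^2y^2}{3}+\delta^3f_\delta(y)+\delta^5\left(\frac{p^tp}{(1+y)^2}-\sum_\alpha\frac{b_\alpha^tp}{1+\alpha y}\right)+O(\delta^6),$$

where $f_\delta$ is analytic in $(\delta,y)$.

Divide the $y$-row of Newton's equations by $\delta^2$ and the $p$-rows by $\delta^5$. The resulting linear system is analytic in $(\delta,q)$. At $\delta=0$ it is triangular and nonsingular, and its solution is the field (4.3). Thus the Newton field converges to (4.3), with all derivatives, near the cycle. Likewise, the function $\Gamma(q)$ of (2.3) converges to $1$.

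With the tight walls $\tau_k$, the return map of the model clock has derivative zero, by (4.5). Hence for small $\delta$ the Newton field has a nearby cycle. We make this cycle rational as follows.

Move its points and step lengths to nearby rational values, which we again call $q_k$ and $t_k$. Newton's equations for the directions $(q_{k+1}-q_k)/t_k$ now have small rational residuals. Remove them by changing the weights in $\mathcal R_0$. Then change the constant term of each $\tau_k$ to restore equality in (2.4), which is possible because $\rho_k\ne1$. For fixed $\delta$ all these changes are rational and can be made arbitrarily small. So the weights stay positive and the convergence as $\delta\to0$ is preserved.

For this clock, solve (4.7) with $\Gamma=\Gamma(q_k)$, and define $N_u$ by (4.6) with $\Gamma=\Gamma(q)$. For small $\delta$ the new $\beta_i$ are close to the old ones, and the proof of (4.8) still applies. From now on $\delta$ is fixed.

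*Step 2: the exit.* Introduce a variable $Z$, and make every wall linear by multiplying its constant term by $Z$. For a small rational $\omega>0$, take the objective

$$c^tx=Z-\omega u. \tag{5.1}$$

On the slice, $Z=1+\omega u$. Add the walls $\sigma_i+u$ with weights $\omega\beta_i$, and the members of $\mathcal R_1$, at $R=0$, with weights $\omega^2$.

Divide the $u$-row of (2.1) by $\omega$ and let $\omega\to0$. The $q$-rows become the equations of the clock. If $\alpha_\xi$ is the constant term of $\xi$, the walls of the clock contribute to the $u$-row the quantity

$$\sum w_\xi\,\alpha_\xi\frac{1-v_\xi}{\xi}=\sum w_\xi(1-v_\xi)=\Gamma(q),$$

where the first equality follows from the $q$-rows. So the $u$-row becomes (4.6). The limiting system is triangular and nonsingular. Hence the field converges, with all derivatives, near compact parts of the $\mathcal L_k$.

The condition that the Newton direction at $(q_k,0)$ be exactly $N_k=((q_{k+1}-q_k)/t_k,0)$ is linear in the weights. Regard the weights in $\mathcal R_0$ and the $\beta_i$ as unknowns. At $\omega=0$ the rescaled equations hold. They also have full row rank there: the $q$-rows by the choice of $\mathcal R_0$, and the $u$-rows by the invertibility of (4.7). Therefore rational corrections of size $O(\omega)$ to these unknowns make the cycle exact.

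*Step 3: the registers.* Let $\epsilon>0$ be a small rational. Replace the wall $Z$ by the $2\nu$ walls $Z\pm\epsilon^2R_i$, each of weight $1/(6\nu)$. Restore the registers in the members of $\mathcal R_0\cup\mathcal R_1$, using the walls $\xi(q,u,\epsilon^3R)$. Average their weights over permutations and sign changes of $R$.

These operations do not change the barrier $\Phi$ at $R=0$. By symmetry, the new barrier is

$$\Phi(q,u)+\tfrac12V(q,u)\,R^tR+O(\epsilon^8\|R\|^4),\qquad V=\frac{\epsilon^4}{3\nu Z^2}+O(\epsilon^6).$$

Next change the weights in $\mathcal R_0\cup\mathcal R_1$ by $\epsilon\vartheta_\xi$. This adds $\epsilon\,\Theta(q,u,\epsilon^3R)$ to the barrier, where $\Theta=-\sum\vartheta_\xi\log\xi$. We choose $\vartheta$ so that at each $P_k$ the function $\Theta$ has the jet of $\frac12\sum_iR_i\,Y^tD_{ik}Y$, for symmetric matrices $D_{ik}$ specified below.

The cycle is unchanged, and the Hessian at $P_k$ is block diagonal, with blocks $\nabla^2\Phi$ and $VI$. For any barrier $\Psi$,

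$$DN=-I-(\nabla^2\Psi)^{-1}D^3\Psi[N].$$

Together with (2.5), this shows that the tangent maps have exactly the form (4.11), with

$$\mu_k=1-t_k-t_k\frac{DV\,N_k}{V},\qquad c_{ik}(Y)=-\frac{t_k\epsilon^4}{V}\,N_k^tD_{ik}Y,\qquad B_k=O(\epsilon^4). \tag{5.2}$$

Here $B_k$ is $V(\nabla^2\Phi)^{-1}$ followed by the linear correction of the step length due to $\tau_k$. Both $\mu_k$ and $B_k$ are rational and independent of the $D_{ik}$. Since $N_u=0$ on the cycle, $\mu_k\to1-t_k$ as $\epsilon\to0$.

We can therefore compute the forms $c_{ik}$ and the controls from (4.12) and (4.13), and only then choose the $D_{ik}$. To solve $DN_k=f$ with $D$ symmetric, take

$$D=\frac{fN_k^t+N_kf^t}{N_k^tN_k}-\frac{(f^tN_k)\,N_kN_k^t}{(N_k^tN_k)^2}. \tag{5.3}$$

Install the tight walls required by (4.13), and the two walls of step $3$ with the constants $b_1,b_2$ of the model. Now (4.14) holds exactly.

We must also control the field away from the cycle. At $\omega=0$, choose a rational right inverse of the map from $\vartheta$ to jets that sends jets independent of $u$ to weights supported on $\mathcal R_0$. Extend it to small $\omega$ as a right inverse that depends rationally and continuously on $\omega$, and use it to define $\vartheta$.

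For fixed $\omega$, the vector $\vartheta$ converges as $\epsilon\to0$. Hence all weights that were positive remain positive for small $\epsilon$. Divide the register rows of Newton's equations by $\epsilon^4$. As $\epsilon\to0$, the components $(N_q,N_u)$ converge smoothly to the field of Step 2, and $N_{R_i}$ converges smoothly to

$$-\left(1-\frac{2\omega N_u}{Z}\right)R_i-3\nu Z^2\left(\psi_i+D\psi_i\,N\right),\qquad \psi_i=\lim_{\epsilon\to0}\partial_{R_i}\Theta(q,u,0).$$

Now let $\omega\to0$. The dependence of $\hat c\circ J_k$ on $\Delta u$ disappears. By (5.3) and our choice of right inverse, the $\psi_i$ converge to functions of $q$ alone, which vanish with their gradients at the $q_k$.

Define $S_\delta$ as this iterated limit of the fields and walls. Its register field is

$$N_{R_i}=-R_i-3\nu\left(\psi_i(q)+D\psi_i(q)N_q\right).$$

*Step 4: positive weights.* Give each tight wall a positive rational weight $\epsilon'$. Cancel the jet of their contribution by changing the weights in $\mathcal R_0\cup\mathcal R_1$ by $O(\epsilon')$. The cycle and the tangent maps do not change. For fixed $\omega$ and $\epsilon$, all weights are positive when $\epsilon'$ is small, and the change in the field tends to zero with $\epsilon'$.

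Take a sequence in which $\omega\to0$, $\epsilon$ is sufficiently small for each $\omega$, and $\epsilon'$ is sufficiently small for both. This gives the convergence in (iii). The factor $\pi$ tends to $\prod(1-t_k)$, which is close to $1$ for small $\delta$. The walls span the dual space and are positive on the cycle. In the variables $(Z,q,u,R)$ every wall has a nonnegative coefficient of $u$, so $(0,0,1/\omega,0)$ is feasible and has cost $-1$. This proves (iii).

Part (i) follows from Step 1 and the formulas (4.6), (4.12) and (4.13). The first sentence of (ii) holds by construction. On $\mathcal L_k$ we have $N_R=0$, and $N_u>0$ for $u>0$ by (4.8). Since $u$ increases and its coefficients are nonnegative, the step $t_k$ satisfies the inequalities (2.4) there too. Some tight wall does not involve $u$, so the step length is exactly $t_k$. This proves (ii) •

## 6. Convergence to the optimum

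We first show that once $u$ is large the algorithm succeeds, whatever the clock and the registers do afterwards.

**Lemma 5.** *For each small $\delta$ there is $K$ with the following property. In all sufficiently late programs of Lemma 4(iii), the algorithm converges to an optimal solution from every positive multiple of an interior point of the slice with $u>K$.*

**Proof of Lemma 5.** We work in the variables $(Z,q,u,R)$. Scale the walls that involve $u$ to the form $u+g_i(Z,q,R)$, and call their weights $w_i$. In this proof $d=H^{-1}c$ and $|d|^2=d^tHd=c^td$.

The walls $Z\pm\delta y$, $\ Z+y\pm\delta p_i$ and $Z\pm\epsilon^2R_i$ are bounded by a constant times $Z$ on the cone. Their weights do not depend on $\omega$, $\epsilon$ or $\epsilon'$. The forms $Z$ and $g_i$ are combinations of them with bounded coefficients. Hence there is $C\ge1$, depending only on $\delta$, such that

$$|g_i(x)|\le CZ,\qquad |g_i(d)|\le CZ|d|,\qquad |d_Z|\le CZ|d|,\qquad \sum w_i\le C\omega .$$

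Suppose that $u\ge K_0Z$, where $K_0=3C^2$. The $u$-row of $Hd=c$ reads

$$\sum_i w_i\,\frac{d_u+g_i(d)}{(u+g_i(x))^2}=-\omega .$$

Since $u+g_i(x)\ge u/2$, we obtain

$$d_u\le CZ|d|-\frac{u^2}{4C}. \tag{6.1}$$

If $d_u\ge0$, then $|d|^2=d_Z-\omega d_u\le CZ|d|$, and the right side of (6.1) is negative. This is a contradiction. So $d_u<0$, and the iteration increases $u$. As long as $z>0$, the ratio $Z/u=\omega+z/u$ decreases, and the inequality $u\ge K_0Z$ persists.

Suppose that $z$ stays positive forever. Lemma 1 gives $|d|\to0$. The iterates converge [M1], so they are bounded and $H$ is bounded below. Hence $d\to0$. This contradicts (6.1), because $u$ is positive and increasing. Therefore $z$ becomes nonpositive, and it tends to $-1$ by Lemma 1.

On the slice, $u>K:=2K_0$ implies $u\ge K_0Z$ as soon as $\omega\le1/K$ •

**Proof of Lemma 2.** We use coordinates centered at $P_0$ and start from (4.15). Take $C_0$ such that $|\varphi(R)|\le C_0\|R\|$ and $|\Lambda u+\ell_0(q)|\le C_0(\|q\|+|u|)$. Let $C_1=2(C_0+1)/\kappa$, and fix a rational $M$ with

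$$M\kappa\ge C_0C_1+C_0+2.$$

Consider the cone

$$\mathcal K=\{u>0,\ \|q\|+\|R\|\le\theta u\}.$$

Fix $\Lambda_*\in(1,\Lambda)$. Choose $\theta\in(0,1)$ so small that on $\mathcal K$ we have $\Lambda u+\ell_0(q)+M\ell(R)\ge u$, and the $u$-component of $F_*$ lies between $\Lambda_*u$ and $2\Lambda u$. Then take $\eta>0$ with

$$\eta(1+C_1)\le\min\{\kappa/2,\ \theta/4\},\qquad \Lambda_*-2\eta>1.$$

Suppose that, at the point $X$ under consideration, a map $F$ satisfies

$$\|F(X)-F_*(X)\|\le\eta\|X\|. \tag{6.2}$$

Three conclusions follow from (4.15).

1. Under (2.6) and the hypotheses of (a), the maximum in (4.15) is zero. Thus $\|q^+\|+|u^+|\le(C_0+1)\|R\|$ and $\|R^+\|\ge\kappa\|R\|/2$. Hence $\|q^+\|+|u^+|\le C_1\|R^+\|$.
2. Under (2.6) and the hypotheses of (b), $u^+\ge\|R\|$ and $\|q^+\|+\|R^+\|\le\theta\|R\|$. Hence $F(X)\in\mathcal K$.
3. If $X\in\mathcal K$, then $F(X)\in\mathcal K$ and $(\Lambda_*-2\eta)u\le u^+\le3\Lambda u$.

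Let $F_\delta$ be the return map of $S_\delta$. By Lemma 4(i), we can fix $\delta$ so small that $\|F'_\delta(X)-F_*(X)\|\le\eta\|X\|/3$ and that two further properties of the model persist.

First, the step length allowed by the sensor, minus the one allowed by the other tight wall of step $3$, is a smooth function of $X$ that vanishes at $0$. In the model its differential is a positive multiple of $\Lambda u+\ell_0(q)+M\ell(R)$. So in $S_\delta$ the sensor is inactive for all sufficiently small $X\in\mathcal K$.

Second, without the sensor the variables $(q,R)$ evolve near the cycle independently of $u$. In the model their tangent return map is $(0,G(R))$, by (4.5) and (4.14). So in $S_\delta$ this tangent map multiplies $\|q\|+\|R\|$ by at most $1/3$.

By these properties and the uniform remainder in (2.5), there is $r>0$ such that:

- (6.2) holds for $\|X\|\le2r$ in all sufficiently late programs of Lemma 4(iii);
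- on $\mathcal K\cap\{u\le r\}$, the map $F_\delta$ multiplies $\|q\|+\|R\|$ by at most $1/2$.

Take $K$ from Lemma 5, and consider the compact segment

$$I=\{(0,u,0):\ r\le u\le3\Lambda r\}.$$

By Lemma 4(ii), a fixed number of steps of $S_\delta$ takes all of $I$ to the region $u>K$. By continuity and Lemma 4(iii), there is $\gamma>0$ such that the same is true, in all sufficiently late programs, for every point within distance $\gamma$ of $I$.

Fix one program that is late enough for all of the above and for Lemma 5, and whose return map satisfies $\|F-F_\delta\|\le\gamma/2$ on $\mathcal K\cap\{u\le r\}$. For small $r_0$, part (a) follows from conclusion 1, the exact identity (4.14) and $F=F'+O(\|X\|^2)$.

For part (b), take $r_0$ so small that (2.6) implies $\|F(X)\|\le\min\{r,\gamma\}$. By conclusions 2 and 3, the orbit of $X$ enters $\mathcal K$, and $u$ then grows geometrically until it reaches $[r,3\Lambda r]$. Until that time,

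$$\|q^+\|+\|R^+\|\le\tfrac12\left(\|q\|+\|R\|\right)+\gamma/2,$$

so $\|q\|+\|R\|$ never exceeds $\gamma$. The orbit therefore comes within $\gamma$ of $I$, and later reaches $u>K$. By Lemmas 1 and 5, the algorithm converges to an optimal solution •

## References

[BBKPT] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, J. N. Tsitsiklis, *Deciding stability and mortality of piecewise affine dynamical systems.* Theoret. Comput. Sci. 255 (2001), 687–696.

[BFGR] H. Bruin, R. Fokkink, G. Gu, K. Roos, *On the chaotic behavior of the primal–dual affine-scaling algorithm for linear optimization.* arXiv:1409.6108, 2014.

[CB] I. Castillo, E. R. Barnes, *Chaotic behavior of the affine scaling algorithm for linear programming.* SIAM J. Optim. 11 (2000), 781–795.

[DNT] A. Deza, E. Nematollahi, T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds.* Math. Program. 113 (2008), 1–14.

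[FS] J. Fearnley, R. Savani, *The complexity of the simplex method.* Proc. 47th ACM Symposium on Theory of Computing, 2015, 201–208.

[HV] L. A. Hall, R. J. Vanderbei, *Two-thirds is sharp for affine scaling.* Oper. Res. Lett. 13 (1993), 197–201.

[KCG] P. Koiran, M. Cosnard, M. Garzon, *Computability with low-dimensional dynamical systems.* Theoret. Comput. Sci. 132 (1994), 113–128.

[M1] W. F. Mascarenhas, *New proofs of convergence for the dual affine scaling algorithm.* Relatório de Pesquisa RP 69/93, IMECC, Universidade Estadual de Campinas, 1993.

[M2] W. F. Mascarenhas, *The affine scaling algorithm fails for stepsize 0.999.* SIAM J. Optim. 7 (1997), 34–46.

[Mi] M. L. Minsky, *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[MTW] R. D. C. Monteiro, T. Tsuchiya, Y. Wang, *A simplified global convergence proof of the affine scaling algorithm.* Ann. Oper. Res. 47 (1993), 443–482.

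[TM] T. Tsuchiya, M. Muramatsu, *Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems.* SIAM J. Optim. 5 (1995), 525–551.

[TMo] T. Tsuchiya, R. D. C. Monteiro, *Superlinear convergence of the affine scaling algorithm.* Math. Program. 75 (1996), 77–110.

[TT] T. Terlaky, T. Tsuchiya, *A note on Mascarenhas' counterexample about global convergence of the affine scaling algorithm.* Appl. Math. Optim. 40 (1999), 287–314.
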